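\documentclass[onecolumn,pre,a4paper]{revtex4}
\usepackage{amsmath}

\newcommand{\1}{\mathbf{1}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\C}{\mathbf{C}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\ec}{\mathbf{c}}
\newcommand{\ea}{\mathbf{a}}
\newcommand{\gc}{\mathbf{g_c}}
\newcommand{\gs}{\mathbf{g_*}}
\newcommand{\GC}{\mathbf{G_C}}
\newcommand{\GA}{\mathbf{G_A}}
\newcommand{\Tr}{\operatorname{Tr}}

\begin{document}

\title{\bf Spectra of Correlated Wishart Matrices from an Expansion in Minors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the relations of Burda, Jurkiewicz and Wac\l{}aw
between the spectrum of a doubly correlated Wishart matrix and the spectra
of its two correlation matrices. A single determinant is expanded in minors
and bounded from above and below by Jensen's inequality. The proof needs no
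summation of planar diagrams, no variance bound for the resolvent and no
stability analysis of self-consistent equations. It covers real and complex
matrices together, with an error bound independent of the correlations.
\end{abstract}

\maketitle

Data that are correlated both across variables and across measurements occur
in statistics, wireless communication and finance \cite{sm,bgjj,hklnp}.
One would like to know how the spectrum of their sample covariance matrix
depends on the true correlations. For large Gaussian matrices, Burda,
Jurkiewicz and Wac\l{}aw \cite{bjw} expressed the answer as a functional
equation for the generating functions of the spectral moments. Here we prove
their result by elementary means.

The ensemble consists of the $N\times T$ matrices
\begin{equation}
\X=\C^{1/2}\,\Y\A^{1/2},
\end{equation}
where $\C$ and $\A$ are positive definite, and $\Y$ has independent standard
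Gaussian entries with $\langle |Y_{i\alpha}|^2\rangle=1$. The matrices are
either real ($\beta=1$) or complex ($\beta=2$), so that the density of $\X$
is proportional to
$\exp[-\frac{\beta}{2}\Tr \X^\dagger\C^{-1}\X\A^{-1}]$.
We write $r=N/T$ and denote the eigenvalues of $\C$ and $\A$ by $\Lambda_i$
and $\Lambda_\alpha$. The sample covariance matrices are
\begin{equation}
\ec=\frac1T\,\X\X^\dagger \quad , \quad \ea=\frac1N\,\X^\dagger\X \ .
\end{equation}
Since $\ec$ and $r\ea$ have the same non-zero eigenvalues, it is enough to
study $\ec$.

Let $\rho_\ec$ be the averaged eigenvalue distribution of $\ec$, with moments
$m_{\ec k}=\langle\frac1N\Tr\ec^k\rangle$, and put
$M_{\C k}=\frac1N\Tr\C^k$. On the cut plane
$\Omega=\mathbf{C}\mathrm{omplex\ plane}\setminus[0,\infty)$ we use the
Green's functions
\begin{equation}
\GC(z)=(z-\C)^{-1} \ , \quad
\gc(z)=\big\langle(z-\ec)^{-1}\big\rangle \ , \quad
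\gs(z)=\big\langle(T-\X^\dagger\X/z)^{-1}\big\rangle \ ,
\end{equation}
and the generating functions
\begin{equation}
M_\C(z)=\frac1N\sum_i\frac{\Lambda_i}{z-\Lambda_i}
=\frac zN\Tr\GC(z)-1 \ , \quad
m_\ec(z)=\int\frac{\lambda\,d\rho_\ec(\lambda)}{z-\lambda}
=\frac zN\Tr\gc(z)-1 \ .
\end{equation}
The quantities $\GA$, $M_\A$ and $M_{\A k}$ are defined likewise, with $T$ in
place of $N$. The trace norm is denoted by $\|\cdot\|_1$.

The derivation in \cite{bjw}, which builds on \cite{sm,bgjj}, sums planar
diagrams to obtain
\begin{equation}
\gc=\big(z-\C\Tr(\A\gs)\big)^{-1} \quad , \quad
\gs=\big(T-\A\Tr(\C\gc)\big)^{-1} ,
\label{dyson}
\end{equation}
and then solves these equations in terms of a conjugate variable $Z$.
The same result follows from asymptotic freeness and the product rule for
the $S$-transform \cite{frv}. The usual direct proofs \cite{bkv,ps,hklnp}
derive an approximate form of (\ref{dyson}), by removing rows and columns or
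by Gaussian integration by parts. They have to control the fluctuations of
the resolvent, and then to show that an approximate solution is close to an
exact one. A short version of this route for the Marchenko--Pastur law is
given in \cite{y}. We shall instead start from the solution and compare it
directly with $\gc$.

For $z<0$ consider the following equations for negative numbers $m,Z,W$:
\begin{equation}
m=M_\C(Z) \quad , \quad rm=M_\A(W) \quad , \quad z=rmZW \ .
\label{system}
\end{equation}
They have exactly one solution. Indeed, let $|m|$ grow from $0$, and determine
$Z$ and $W$ from the first two equations. Then $|Z|$ and $|W|$ decrease
continuously from infinity until one of them reaches zero. The product
$|rmW|=\frac1T\sum_\alpha\Lambda_\alpha|W|/(\Lambda_\alpha+|W|)$ decreases
together with $|W|$. Hence $|rmZW|$ decreases strictly from infinity to zero.

The {\bf main estimate} is the following. {\em In both ensembles, for all
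$N$ and $T$, all positive definite $\C$ and $\A$, and all $z<0$, the solution
of (\ref{system}) satisfies}
\begin{equation}
\frac1N\,\big\|z\gc(z)-Z\GC(Z)\big\|_1\le 3\sqrt{\frac{\log(N+T)}{N}} \ .
\label{main}
\end{equation}
Taking the trace shows that $|m_\ec(z)-m|$ obeys the same bound. Eliminating
$m$ and $W$ from (\ref{system}), we obtain for large matrices
\begin{equation}
m_\ec(z)=M_\C(Z) \quad , \quad
z=Z\,rM_\C(Z)\,M_\A^{-1}\big(rM_\C(Z)\big) \ ,
\label{bjweq}
\end{equation}
which is the {\bf main result} of \cite{bjw}, Eqs.~(25) and (33) there.
In detail, it has three parts.
\begin{enumerate}
\item[(i)] Let $N,T\to\infty$ with $r$ tending to a limit in $(0,\infty)$.
Let the eigenvalue distributions of $\C$ and $\A$ converge weakly to
probability measures not concentrated at zero. Then $\rho_\ec$ converges
weakly to a probability measure. The limiting generating functions satisfy
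(\ref{bjweq}) for $z<0$, and this determines the measure.
\item[(ii)] If in addition $M_{\C2}$ and $M_{\A2}$ stay bounded, the limiting
solution of (\ref{system}) continues analytically to $\Omega$ and satisfies
(\ref{system}) there. For every $z\in\Omega$ the two equations (\ref{dyson})
hold up to errors of trace norm $o(N)$ and $o(1)$, respectively. (Their terms
have trace norms of order $N$ and $1$.)
\item[(iii)] Put $\phi_\B(y)=yM_\B^{-1}(y)$ for $\B=\C,\A$, and let $[y^j]$
extract a Taylor coefficient. Then
\begin{equation}
m_{\ec k}=\frac1k\,[y^{k-1}]\big(\phi_\C(y)\,\phi_\A(ry)\big)^k+O(1/N) \ ,
\label{moments}
\end{equation}
where the first term is the coefficient of $z^{-k}$ in the solution of
(\ref{bjweq}). The error constant depends only on $k$ and on upper bounds for
$r$, $M_{\C j}$ and $M_{\A j}$ with $j\le k$.
\end{enumerate}
These statements follow from (\ref{main}) by routine limiting arguments,
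given in Appendices 1 and 2.

The ingredients of the proof have a history. Expansion in minors followed by
Jensen's inequality is a known way to bound the capacity of a multi-antenna
channel \cite{sl,onbp,zcl}, and this is the work closest to ours. Averaged
characteristic polynomials are the subject of finite free probability
\cite{mss}. For deterministic polynomials, the link between coefficients and
the $S$-transform is established in \cite{afpu,jkm}, and \cite{jkm} reads the
coefficients as coin-tossing probabilities, as we do. Bound (c) below is a weak
form of a theorem of Darroch \cite{d}. Differentiating a free energy by
convexity is standard in statistical mechanics. What we add is the comparison
that turns these tools into a proof of (\ref{main}).

Let us prove (\ref{main}). The law of $\Y$ is invariant under rotations on
either side, so we may take $\C$ and $\A$ diagonal. Then $\gc$ is diagonal
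too, because the law of $\Y$ is unchanged when one row changes sign. Put
\begin{equation}
n=N+T \ , \quad K=-Nm \ , \quad
p_i=\frac{\Lambda_i}{\Lambda_i+|Z|} \ , \quad
q_\alpha=\frac{\Lambda_\alpha}{\Lambda_\alpha+|W|} \ .
\end{equation}
In this notation (\ref{system}) reads
\begin{equation}
\sum_i p_i=\sum_\alpha q_\alpha=K \quad , \quad T|z|=K|Z||W| \ .
\label{coins}
\end{equation}
Choose a set $I$ of rows by including each $i$ independently with probability
$p_i$. Choose a set $J$ of columns in the same way, using the $q_\alpha$.
The probabilities of given sets are
\begin{equation}
P(I)=\frac{\prod_{i\in I}(\Lambda_i/|Z|)}{\det(1-\C/Z)} \quad , \quad
Q(J)=\frac{\prod_{\alpha\in J}(\Lambda_\alpha/|W|)}{\det(1-\A/W)} \ .
\end{equation}
Let $P_j$ and $Q_j$ be the probabilities that $|I|=j$ and that $|J|=j$, and
let $\pi_j=e^{-K}K^j/j!$ be the Poisson weights. All three distributions have
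mean $K$.

Fix a diagonal matrix $\sigma$ with entries $\sigma_i=\pm1$, and write
$\sigma(I)=\sum_{i\in I}\sigma_i$. The determinant we study is
\begin{equation}
F(h)=\det\big(1-e^{h\sigma}\ec/z\big) \ .
\end{equation}
Expand it in principal minors, and expand each of these by the Cauchy--Binet
formula. With $\Y_{IJ}$ the submatrix of $\Y$ on rows $I$ and columns $J$,
the last equation of (\ref{coins}) gives
\begin{equation}
F(h)=\sum_{|I|=|J|}e^{h\sigma(I)}\,
\frac{\prod_{i\in I}\Lambda_i\prod_{\alpha\in J}\Lambda_\alpha}{(T|z|)^{|I|}}\,
|\det\Y_{IJ}|^2
=D\sum_{|I|=|J|}e^{h\sigma(I)}\,\frac{P(I)\,Q(J)}{\pi_{|I|}}\,R_{IJ} \ ,
\label{CB}
\end{equation}
where $D=e^{-K}\det(1-\C/Z)\det(1-\A/W)$ and
$R_{IJ}=|\det\Y_{IJ}|^2/|I|!$. The empty minor equals $1$.
We need three elementary bounds, which are checked below:
\begin{enumerate}
\item[(a)] $\langle R_{IJ}\rangle=1$ and
$\langle\log R_{IJ}\rangle\ge-2-2\log n$;
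\item[(b)] $Q_j\le e\sqrt n\,\pi_j$ for every $j$;
\item[(c)] $P_{j_0},Q_{j_0}\ge n^{-2}$, where $j_0$ is an integer nearest
to $K$.
\end{enumerate}

For an {\bf upper bound}, average (\ref{CB}) using (a), sum over $J$ using
(b), and then sum over $I$:
\[
\langle F(h)\rangle\le e\sqrt n\,D\prod_i\big(1-p_i+p_ie^{h\sigma_i}\big) \ .
\]
The logarithm of each factor has second derivative at most $1/4$ in $h$.
Therefore
\begin{equation}
\langle\log F(h)\rangle\le\log\langle F(h)\rangle\le
\log D+1+\tfrac12\log n+h\sum_i\sigma_ip_i+\frac{Nh^2}{8} \ .
\label{upper}
\end{equation}
For a {\bf lower bound} at $h=0$, keep only the terms of (\ref{CB}) with
$|I|=|J|=j_0$ and use $\pi_{j_0}\le1$. What remains is $DP_{j_0}Q_{j_0}$ times
a convex combination of the $R_{IJ}$ with non-random weights. The logarithm is
concave, so (a) and (c) give
\begin{equation}
\langle\log F(0)\rangle\ge\log D-2-6\log n \ .
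\label{lower}
\end{equation}
The correlations between different minors play no role in either bound.

By (\ref{CB}), $F$ is a sum of exponentials in $h$ with non-negative
coefficients, so $\log F$ is convex. Hence for $h>0$
\begin{equation}
\frac{\log F(h)-\log F(0)}{h}\ \ge\ (\log F)'(0)
=\Tr\sigma\big[1-z(z-\ec)^{-1}\big] \ .
\label{convex}
\end{equation}
Average this inequality and insert (\ref{upper}) and (\ref{lower}).
The constant $D$ cancels. Since $p_i=1-Z/(Z-\Lambda_i)$ and
$3+\frac{13}{2}\log n\le11\log n$, we get
\begin{equation}
\Tr\sigma\big[Z\GC(Z)-z\gc(z)\big]\le\frac{Nh}{8}+\frac{11\log n}{h} \ .
\end{equation}
The matrix in brackets is real and diagonal. Take for $\sigma_i$ the signs of
its entries, and put $h=\sqrt{88\log n/N}$. The left side becomes the trace
norm and the right side becomes $\sqrt{5.5\,N\log n}$, which proves
(\ref{main}).

It remains to check the three bounds. For (a), Gram--Schmidt orthogonalization
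writes $|\det\Y_{IJ}|^2$ as a product of the squared lengths of independent
standard Gaussian vectors of dimensions $d=1,\dots,|I|$. Thus $R_{IJ}$ is a
product of independent gamma variables of mean $1$ and shapes $s=\beta d/2$.
The logarithm of such a variable has mean $\psi(s)-\log s$, where
$\psi=\Gamma'/\Gamma$. By convexity of $\log\Gamma$ we have
$\psi(s)+1/s=\psi(s+1)\ge\log s$, so this mean is at least $-2/d$. Summing
over $d$ gives (a).

For (b), note that
$Q_jw^j\le\prod_\alpha(1-q_\alpha+q_\alpha w)\le e^{K(w-1)}$ for $w\ge0$.
The choice $w=0$ gives $Q_0\le\pi_0$. For $1\le j\le T$ the choice $w=j/K$
gives $Q_j\le j!\,(e/j)^j\,\pi_j\le e\sqrt j\,\pi_j$, by Stirling's bound.
For $j>T$ we have $Q_j=0$.

For (c), the polynomial $\sum_jP_jw^j=\prod_i(1-p_i+p_iw)$ has only real
zeros, so $P_j^2\ge P_{j-1}P_{j+1}$ by Newton's inequalities. Write
$K=l+\theta$ with $l$ an integer and $0\le\theta<1$, and note that $l<N$.
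Put $w=P_l/P_{l+1}$. The log-concave sequence $P_jw^j$ has equal terms at
$j=l$ and $j=l+1$, so these are its largest terms. By Jensen's inequality,
\begin{equation}
w^K\le\sum_jP_jw^j\le(N+1)\,P_l^{1-\theta}P_{l+1}^{\theta}\,w^K \ .
\end{equation}
The factor $P_{j_0}$ carries an exponent of at least $1/2$, and the other
factor is at most $1$. Hence $P_{j_0}\ge(N+1)^{-2}\ge n^{-2}$. The same
argument applies to $Q_{j_0}$. The proof of (\ref{main}) is complete.

Self-averaging was not used, but it follows from the same inequalities.
Let $\Delta(h)$ be $\log F(h)$ minus the right side of (\ref{upper}). Then
$\langle e^{\Delta(h)}\rangle\le1$, so the positive part of $\Delta(h)$ has
mean at most $1$. By (\ref{lower}), the negative part of $\Delta(0)$ then has
mean at most $1+11\log n$. Using (\ref{convex}) before averaging, with
$\sigma=\pm\1_N$, we find
$\big\langle|\frac1N\Tr\ec(z-\ec)^{-1}-m|\big\rangle=O(\sqrt{\log n/N})$.

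We now turn to the moments. Since
\[
\phi_\B(y)=M_{\B1}+\frac{M_{\B2}}{M_{\B1}}\,y
+\frac{M_{\B1}M_{\B3}-M_{\B2}^2}{M_{\B1}^3}\,y^2+\dots \ ,
\]
the first cases of (\ref{moments}) are, up to $O(1/N)$,
\begin{eqnarray}
&& m_{\ec1}=M_{\C1}M_{\A1} \ , \nonumber\\
&& m_{\ec2}=M_{\C2}M_{\A1}^2+rM_{\C1}^2M_{\A2} \ , \\
&& m_{\ec3}=M_{\C3}M_{\A1}^3+3rM_{\C1}M_{\C2}M_{\A1}M_{\A2}
+r^2M_{\C1}^3M_{\A3} \ , \nonumber
\end{eqnarray}
in agreement with Eq.~(34) of \cite{bjw}. The moments of $\ea$ are
$r^{1-k}m_{\ec k}$. The first term in (\ref{moments}) does not involve
$\beta$, so the moments in the real and complex ensembles differ by $O(1/N)$.

As an illustration, take $A_{\alpha\gamma}=e^{-|\alpha-\gamma|/t}$.
By Szeg\H{o}'s theorem on Toeplitz matrices \cite{gs}, the eigenvalue
distribution of $\A$ tends to the law of the symbol
$\sinh(1/t)/(\cosh(1/t)-\cos\tau)$, with $\tau$ uniform on $[0,\pi]$.
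Integration over $\tau$ gives $M_\A(W)=-(W^2-2W\coth(1/t)+1)^{-1/2}$ for
$W<0$. With $x=rm_\ec(z)$ and $W=z/(xZ)$, the equation $x=M_\A(W)$ becomes
quadratic in $z/Z$. Its positive root is
\begin{equation}
\frac zZ=x\coth(1/t)+\sqrt{1+\frac{x^2}{\sinh^2(1/t)}} \ ,
\end{equation}
which is equivalent to Eq.~(42) of \cite{bjw}.

In summary, the relations of \cite{bjw} follow from the expansion (\ref{CB})
and two applications of Jensen's inequality. The equations (\ref{system}) are
the conditions under which the number of rows, the number of columns and the
Poisson weight in that expansion have a common mean. The bound (\ref{main})
is uniform in $\C$, $\A$ and $z<0$. Its rate is not optimal when $\C$ and $\A$
are bounded, where the longer resolvent proofs give sharper errors
\cite{hklnp}. Those methods also cover non-Gaussian entries \cite{ps}, which
we have not considered.

\section*{Appendix 1}

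We deduce (i) and (ii). The argument given after (\ref{system}) applies equally
to the limiting distributions, with integrals in place of sums. The functions
$M_\C$ and $M_\A$ converge pointwise on the negative axis. When continuous,
strictly monotone functions converge pointwise to a function of the same kind,
their inverses converge locally uniformly. Apply this to $M_\C$ and $M_\A$,
and then to the map $m\mapsto z$. It follows that the solution of
(\ref{system}) converges to the solution of the limiting equations, which we
denote by $m(z),Z(z),W(z)$. By (\ref{main}), $m_\ec(z)\to m(z)$ for $z<0$.

Any vague subsequential limit $\rho$ of $\rho_\ec$ therefore satisfies
$\int z(z-\lambda)^{-1}d\rho(\lambda)=1+m(z)$ for $z<0$. Letting
$z\to-\infty$ shows that $\rho$ has mass one. The integral is analytic on
$\Omega$, so its values for $z<0$ determine $\rho$ by Stieltjes inversion.
This proves (i), and also continues $m(z)$ to $\Omega$.

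For (ii), apply (\ref{main}) to $\X^\dagger$ at the point $z/r$, where the
solution of the corresponding system is $(rm,W,Z)$. This gives
\begin{equation}
\frac1T\,\big\|T\gs(z)-W\GA(W)\big\|_1\le3\sqrt{\frac{\log n}{T}} \ .
\label{dual}
\end{equation}
The differences in (\ref{main}) and (\ref{dual}) are diagonal, with entries in
$[-1,1]$. Since $M_{\C2}$ and $M_{\A2}$ are bounded, the Cauchy--Schwarz
inequality shows that their normalized traces against $\C$ and $\A$,
respectively, tend to zero. By (\ref{system}),
$\frac1T\Tr\C Z\GC(Z)=z/W$ and $\frac1T\Tr\A W\GA(W)=z/Z$. Hence, for $z<0$,
\begin{equation}
\frac1T\Tr\big(\C\gc(z)\big)\to\frac1{W(z)} \quad , \quad
\frac1z\Tr\big(\A\gs(z)\big)\to\frac1{Z(z)} \ .
\label{self}
\end{equation}
Each left side has the form $\int(z-\lambda)^{-1}d\nu(\lambda)$, with $\nu$ a
positive measure on $[0,\infty)$ of bounded mass. Taking vague limits as
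before, we see that each converges on all of $\Omega$ to the transform of a
non-zero positive measure. Such a transform maps $\Omega$ into $\Omega$, and
so does its reciprocal. Thus $Z(z)$ and $W(z)$ continue to analytic maps of
$\Omega$ into itself, and (\ref{system}) persists by the identity theorem.

Finally, take any sequence of diagonal matrices $\sigma$ with complex entries
of modulus one. The functions
$\frac1N\Tr\sigma[z\gc(z)-Z(z)\GC(Z(z))]$ are analytic and locally uniformly
bounded on $\Omega$. They tend to zero for $z<0$ by (\ref{main}), because
$Z/(Z-\lambda)$ is continuous in $Z\in\Omega$ uniformly in $\lambda\ge0$.
By Vitali's theorem they tend to zero on $\Omega$. Choosing $\sigma$ to cancel
the phases of the entries at a given $z$, we get
$\|z\gc(z)-Z(z)\GC(Z(z))\|_1=o(N)$. By (\ref{self}) and the same continuity,
$Z(z)$ may be replaced here by $z/\Tr(\A\gs)$. This is the first equation of
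(\ref{dyson}). The second follows from (\ref{dual}) in the same way.

\section*{Appendix 2}

We deduce (iii). Only the general form of $m_{\ec k}$ is needed from Wick's
theorem. With $\C$ and $\A$ diagonal, $\Tr\ec^k$ is a sum over closed walks of
$2k$ steps that alternate between row and column indices. A pairing of the
steps leaves $a$ free row indices and $b\le k$ free column indices. These are
the vertices of a connected graph with $k$ edges, so $a+b\le k+1$. The pairing
contributes to $m_{\ec k}$ the factor
$N^{a-1}T^{b-k}=r^{k-b}N^{a+b-k-1}$ times a product of moments of $\C$ and
$\A$ of orders at most $k$. Consequently
\begin{equation}
m_{\ec k}=\mu_k+O(1/N) \ ,
\label{wick}
\end{equation}
where $\mu_k$ is some polynomial in $r$ and these moments, and the error is
as stated in (iii).

To identify $\mu_k$, fix $\C$ and $\A$ and replace each by a direct sum of
$\ell$ copies of itself. This changes neither $\mu_k$ nor the solution $m(z)$
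of (\ref{system}). As $\ell\to\infty$ we have $m_{\ec k}\to\mu_k$ by
(\ref{wick}), and $m_\ec(z)\to m(z)$ by (\ref{main}). For $z<0$, the geometric
series with remainder gives
\begin{equation}
\Big|\,m_\ec(z)-\sum_{j=1}^{k-1}\frac{m_{\ec j}}{z^j}\Big|
\le\frac{m_{\ec k}}{|z|^k} \ .
\end{equation}
Passing to the limit shows that the $\mu_k$ are the coefficients of the
expansion of $m(z)$ in powers of $1/z$. Now $\phi_\C$ and $\phi_\A$ are
analytic and non-zero at the origin, since $M_{\C1},M_{\A1}>0$. For large $|z|$
the equations (\ref{system}) take the form
\begin{equation}
m=\frac1z\,\phi_\C(m)\,\phi_\A(rm) \ ,
\end{equation}
with $m\to0$ as $z\to-\infty$. The Lagrange inversion formula gives
$\mu_k=\frac1k[y^{k-1}](\phi_\C(y)\phi_\A(ry))^k$, which is (\ref{moments}).

\end{document}
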